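# Poisson Expectation Propagation for Nonlinear Reaction Networks: Horizon-Free Error Bounds at Large Volume

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze expectation propagation with one Poisson parameter per species for nonlinear mass-action networks without conservation laws. The volume $\Omega$ is large, and species are measured at regular times in Gaussian noise of variance $O(\Omega)$. If the backward message is computed first, the method has a fixed point whose mean lies within a constant number of molecules of the exact posterior mean. The constant is independent of the volume, the noise level and the number of observations. The dynamics need not be stable, and the data may depart from the rate equation by a small multiple of $\Omega$ at every step. This holds for fully measured networks with at most linear growth. It also holds under a detectability condition, for the posterior restricted to a compact region. The published algorithm computes the forward filter first and behaves differently. For a bimolecular network started at a positive equilibrium, its error on data of typical size stays bounded if and only if the equilibrium is complex balanced. Otherwise the error reaches order $\sqrt\Omega$.

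## 1 INTRODUCTION

Stochastic reaction networks describe gene expression, epidemics and interacting populations as Markov jump processes on vectors of counts. The counts are usually seen only in part, at discrete times and through noise. Reconstructing them is a Bayesian smoothing problem on an infinite state space, often for a long record.

One family of methods replaces the process by a Gaussian one (Ruttor and Opper, 2009; Fearnhead et al., 2014). Particle methods retain the jumps (Golightly and Wilkinson, 2011), but their sampled paths degenerate as the record grows. Variational methods fit a tractable process (Opper and Sanguinetti, 2007; Wildner and Koeppl, 2019).

Building on Cseke et al. (2016), Eich et al. (2025) combined entropic matching (Bronstein and Koeppl, 2018) with expectation propagation (EP; Minka, 2001) and a product Poisson family. Their experiments gave accurate posterior means, although a Poisson law cannot represent the posterior variance. They named the small family as a limitation and gave no error bound.

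The rigorous results we know concern other settings. Gaussian EP is accurate for log-concave factors (Dehaene and Barthelmé, 2015). Large-population approximations are justified on a fixed horizon, for independent individuals (Liu et al., 2014) and for reaction networks (Fang et al., 2022). The closest work treats estimation for small-noise diffusions (Hijab, 1984; Picard, 1991) and deterministic flows (Paulin et al., 2019).

We show that at large volume the Poisson family suffices for the mean, and that accuracy depends on the order of the two passes. Under the assumptions of Section 3:

- With the backward pass first, the error is bounded over arbitrarily long records, for every data sequence that roughly follows the dynamics. The response of the solution to a perturbation also gives the posterior fluctuations (Theorem 1).
- Near a complex balanced equilibrium, the algorithm of Eich et al. converges under sufficient damping and has bounded error on typical data (Theorem 2).
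- An explicit matrix obstructs this accuracy for other networks (Theorem 3). For bimolecular networks at equilibrium, it vanishes exactly under complex balance (Corollary 4).

To our knowledge, these are the first horizon-uniform bounds on the posterior mean error of a deterministic smoother for nonlinear reaction networks.

## 2 BACKGROUND

**Chemical Reaction Networks.** There are $n$ species. Reaction $j$ turns the complex $\underline\nu_j\in\mathbb N_0^n$ into $\bar\nu_j\in\mathbb N_0^n$, with change vector $\nu_j=\bar\nu_j-\underline\nu_j$. In state $X$ it fires at rate
$$\lambda_j(X)=c_j\,\Omega^{1-|\underline\nu_j|_1}\prod_i (X_i)_{\underline\nu_{ij}},\qquad c_j>0,$$
where $(\cdot)_l$ is the falling factorial. With $a_j(x)=c_jx^{\underline\nu_j}$, put
$$f(x)=\sum_j a_j(x)\nu_j,\qquad D(x)=\sum_j a_j(x)\nu_j\nu_j^\top,\qquad \mathcal H(x,p)=\sum_j a_j(x)(e^{\nu_j\cdot p}-1).$$
Let $J$ be the Jacobian of $f$, let $\varphi_t$ be the flow of the rate equation $\dot x=f(x)$, and write $\varphi=\varphi_1$. Products, quotients, exponentials and logarithms of vectors are taken componentwise.

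**Complex Balance.** The net flux into a complex $\kappa$ is
$$\Phi_\kappa(x)=\sum_{j:\,\bar\nu_j=\kappa}a_j(x)-\sum_{j:\,\underline\nu_j=\kappa}a_j(x).$$
A positive state $x_*$ is *complex balanced* if all $\Phi_\kappa(x_*)$ vanish. The process is then nonexplosive, and the product Poisson law with mean $\Omega x_*$ is stationary (Anderson et al., 2010, 2018). Anderson et al. (2020) give a time-dependent version. We will use the matrix
$$R(x)=\sum_\kappa\Phi_\kappa(x)\big(\kappa\kappa^\top-\operatorname{diag}\kappa\big)=J\operatorname{diag}x+(\operatorname{diag}x)J^\top+D-\operatorname{diag}f. \tag{1}$$
The second form follows from $J\operatorname{diag}x=\sum_ja_j\nu_j\underline\nu_j^\top$.

## 3 EXACT INFERENCE FOR LATENT REACTION NETWORKS

The initial state is product Poisson with mean $\Omega x_{\rm in}$. A matrix $H$ selects the measured species. Taking the sampling interval as the unit of time, we observe
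$$Y_k\mid X(k)\sim\mathcal N(HX(k),\sigma^2\,\mathrm{Id}),\qquad k=1,\dots,N.$$
The noise may be arbitrarily small: we require only $0<\sigma^2\le s_0\Omega$ for a fixed $s_0$. We write $z_k=y_k/\Omega$ and $s=\sigma^2/\Omega$.

Throughout, we assume that **the vectors $\nu_j$ generate the group $\mathbb Z^n$**. This excludes conserved totals and conserved parities. We work in either of two settings.

**(F) Full measurement.** We have $H=\mathrm{Id}$, and no reaction with two or more reactant molecules increases the total number of molecules. Here $\mathsf E_y$ denotes the ordinary posterior expectation.

**(P) Partial measurement.** There is a compact set $\mathcal K\subset(0,\infty)^n$ on which the flow exists up to time 1 and is detectable, in the following sense. For some $C_0$ and any two finite sequences $x_k,x_k'$ in $\mathcal K$, with $e_k=x_k-x_k'$,
$$\sum_{k\ge0}|e_k|^2\le C_0\Big(|e_0|^2+\sum_{k\ge1}\big(|e_k-\varphi(x_{k-1})+\varphi(x'_{k-1})|^2+|He_k|^2\big)\Big). \tag{2}$$
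Here $\mathsf E_y$ denotes the posterior expectation given also that $X(t)/\Omega\in\mathcal K$ for all $t\le N$.

Condition (2) is immediate when $H=\mathrm{Id}$. By summing a geometric series, it also holds if, in some norm and for some $\varrho<1$,
$$\|\varphi(x)-\varphi(x')\|\le\varrho\|x-x'\|+C|H\varphi(x)-H\varphi(x')|\quad\text{on }\mathcal K.$$
In particular, it holds for every $H$ when the flow contracts.

Fix a compact set $\mathcal K_0\subset(0,\infty)^n$ containing $x_{\rm in}$. In setting (P), we require $\varphi_t(\mathcal K_0)\subset\operatorname{int}\mathcal K$ for $0\le t\le1$. The data are **$\delta$-compatible** if there are $\bar x_0,\dots,\bar x_N\in\mathcal K_0$ with
$$|\bar x_0-x_{\rm in}|\le\delta,\qquad|\bar x_k-\varphi(\bar x_{k-1})|\le\delta,\qquad|H\bar x_k-z_k|\le\delta .$$
This condition is local in time, so the data need not stay near any single solution of the rate equation. It permits misfits of $\delta\Omega$ molecules per step, whereas typical fluctuations have size $\sqrt\Omega$.

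## 4 APPROXIMATE INFERENCE FOR LATENT REACTION NETWORKS

### 4.1 Entropic Matching in Two Orders

The exact smoother can be computed from a forward filter or from a backward message. These constructions agree before projection, but can differ afterwards. In both, we replace the $k$th likelihood by a site $\exp(\xi_k\cdot HX(k))$ and approximate the smoothing law by a product Poisson law with mean $\Omega x(t)$.

**Forward first.** This is the scheme of Eich et al. (2025). The scaled filter mean $b$ satisfies
$$\dot b=f(b),\qquad b(0)=x_{\rm in},\qquad b(k)=b(k^-)e^{H^\top\xi_k}.$$
The smoother solves $\dot x=\sum_j\nu_ja_j(x)(x/b)^{\nu_j}$ backwards from $x(N)=b(N)$. In terms of $p=\log(x/b)$, the continuous path $x$ obeys
$$\dot x=\nabla_p\mathcal H(x,p),\qquad x(0)=x_{\rm in}e^{p(0)},\qquad p(k^-)=p(k)+H^\top\xi_k,\qquad p(N)=0, \tag{3}$$
together with
$$\dot p_i=-\partial_{x_i}\mathcal H(x,p)+\frac1{b_i}\sum_{|\kappa|_1\ge2}\Phi_\kappa(b)\,\kappa_i\big(e^{\kappa\cdot p-p_i}-1\big). \tag{4}$$
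The derivation is in Supplement 1.

**Backward first.** Approximate the backward message by a multiple of $e^{p(t)\cdot X}$. The smoothed process then has rates $\lambda_je^{\nu_j\cdot p}$, and entropic matching again gives (3).

Backwards in time, the logarithm of the message changes at rate $\sum_j\lambda_j(X)(e^{\nu_j\cdot p}-1)$. Projecting this onto affine functions in $L^2$ of the Poisson law with mean $\Omega x$ gives
$$\dot p=-\nabla_x\mathcal H(x,p). \tag{5}$$
The two passes are now coupled. We call a solution of (3) and (5) a *backward-first solution*. For monomolecular networks, (4) and (5) coincide.

These equations are not new in themselves. They are the optimal-path equations of chemical kinetics (Kubo et al., 1973; Dykman et al., 1994), with the jumps of a minimum-action estimator (Mortensen, 1968). Our contribution is the comparison with the exact posterior.

### 4.2 Expectation Propagation

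At a measured coordinate, EP removes the site, multiplies the resulting Poisson cavity law by the likelihood, and matches the mean. We measure consistency with the data by
$$\operatorname{res}=\max_k\big|y_k-\Omega Hx(k)-\sigma^2\xi_k\big|_\infty .$$
Every fixed point of exact moment matching has $\operatorname{res}\le\frac12$ (Supplement 1).

Eich et al. approximate moment matching by a Kalman formula. With damping $\epsilon$, their iteration starts from $\xi=0$ and reads
$$\xi_k\leftarrow(1-\epsilon)\xi_k+\epsilon\log\frac{z_k+s}{Hx(k)e^{-\xi_k}+s}. \tag{6}$$
Their numerical floor on the mean is inactive in the regime studied here.

### 4.3 Accuracy of the Backward-First Scheme

Constants may depend on the network, $H$, $\mathcal K$, $\mathcal K_0$ and $s_0$. They never depend on $\Omega$, $N$, $\sigma$ or the data.

**Theorem 1.** *Assume that the $\nu_j$ generate $\mathbb Z^n$ and that (F) or (P) holds. There are $r,\delta,C,\Omega_0>0$ with the following property. Let $\Omega\ge\Omega_0$, $N\ge1$ and $0<\sigma^2\le s_0\Omega$, and let the data be $\delta$-compatible. Call a backward-first solution nearby if $|x(k)-\bar x_k|\le r$ and $|p(t)|\le r$ for all $k$ and $t$.*

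*(a) There is a unique nearby solution $\hat x$ with $\operatorname{res}=0$. There is also a nearby fixed point of EP with exact moment matching.*

*(b) Every nearby solution satisfies*
$$\sup_{0\le t\le N}\big|\mathsf E_y[X(t)]-\Omega x(t)\big|\le C(1+\operatorname{res}).$$

*(c) For $1\le\ell\le N$, let $V_\ell$ be the derivative of $\hat x(\ell)$ with respect to a vector added to the jump of $p$ at time $\ell$. For $|\alpha|\le\delta$,*
$$\Big|\log\mathsf E_y\big[e^{\alpha\cdot(X(\ell)-\Omega\hat x(\ell))}\big]-\tfrac\Omega2\,\alpha^\top V_\ell\alpha\Big|\le C\big(|\alpha|+\Omega|\alpha|^3\big).$$

Taking $\alpha$ of order $\Omega^{-1/2}$ in (c) gives a Bernstein–von Mises theorem that is uniform in the horizon, with asymptotic covariance $\Omega V_\ell$. The solution $\hat x$ is the limit of a geometrically convergent Newton-type iteration started at $\bar x$. Each step has cost linear in $N$.

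The posterior at the observation times has dimension $n(N+1)$, which may be arbitrarily large compared with $\Omega$, so the usual Laplace expansion does not apply. We instead derive sharp asymptotics for one transition (Supplement 2). We then bound posterior excursions locally, in the spirit of Ruelle (1976), and locate the mean by shifting one count at a time (Supplement 3). This last step is a lattice substitute for the integration by parts used by Picard (1991) and Helffer and Sjöstrand (1994).

## 5 APPLICATION TO THE FORWARD-FIRST ALGORITHM

Theorem 1 reduces the analysis of the published algorithm to the extra term in (4). To first order in $p$, that term is $(\operatorname{diag}b)^{-1}R(b)p$. The results of this section are proved in Supplement 4.

### 5.1 Complex Balanced Networks

**Theorem 2.** *Assume that the $\nu_j$ generate $\mathbb Z^n$ and that $x_{\rm in}=x_*$ is complex balanced. Then (P) holds for every $H$ on a small ellipsoid $\mathcal K$ around $x_*$. For each sufficiently small $\epsilon>0$, there are $\delta,c,C,\Omega_0>0$ such that the following hold for $\Omega\ge\Omega_0$ and $0<\sigma^2\le s_0\Omega$. Write $\rho_k=y_k-\Omega Hx_*$.*

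*(a) For any $N$, if $\max_k|\rho_k|\le\delta\Omega$, the forward-first iteration (6) converges geometrically, at a rate independent of $N$, $\Omega$ and $\sigma$. Its limit satisfies*
$$\big|\mathsf E_y[X(t)]-\Omega x(t)\big|\le C\Big(1+\Omega^{-1}\max_ke^{-c|k-t|}|\rho_k|^2\Big).$$

*(b) Let the data be drawn from the model, with $N\le e^{c\Omega}$. The event $\mathcal G=\{\max_k|\rho_k|\le\delta\Omega\}$ has probability at least $1-e^{-c\Omega}$. For the ordinary, unrestricted posterior,*
$$\sup_{t\le N}\mathsf E\Big[\big|\mathsf E[X(t)\mid Y]-\Omega x(t)\big|^2;\,\mathcal G\Big]\le C.$$

### 5.2 The Obstruction in Other Networks

**Theorem 3.** *Under the assumptions of Theorem 1, let $H=\mathrm{Id}$, $N=1$ and $\varphi(x_{\rm in})\in\mathcal K_0$. Suppose that $R(x_{\rm in})\ne0$. There are $c,C>0$ such that, for all large $\Omega$ and all admissible $\sigma$, some time $t$ and unit vector $e$ have the following property. For $y_1=\Omega\varphi(x_{\rm in})+\rho e$ with $0\le\rho\le c\Omega$, the unique forward-first fixed point of (6) satisfies*
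$$\big|\mathsf E_y[X(t)]-\Omega x(t)\big|\ge c\rho-C.$$

**Corollary 4.** *Suppose that the $\nu_j$ generate $\mathbb Z^n$ and that every complex contains at most two molecules. Let $x_{\rm in}$ be a positive equilibrium, let $H=\mathrm{Id}$, and use setting (P) on a small neighborhood of $x_{\rm in}$. Consider data with $\max_k|y_k-\Omega x_{\rm in}|\le\sqrt\Omega$. With sufficient damping, the error of the forward-first algorithm stays bounded as $\Omega\to\infty$, uniformly in $N$, $\sigma$ and these data, if and only if $x_{\rm in}$ is complex balanced. Otherwise the error reaches $c\sqrt\Omega$ already for $N=1$.*

## 6 EXAMPLES

**Lotka-Volterra Model.** The reactions $\mathsf X_1\to2\mathsf X_1$, $\mathsf X_1+\mathsf X_2\to2\mathsf X_2$ and $\mathsf X_2\to\emptyset$ generate $\mathbb Z^2$. With both species measured, (F) holds. Theorem 1 therefore applies to the unrestricted posterior over any horizon, although the rate equation has only neutral cycles around its positive equilibrium. Since $R_{11}=2c_1x_1>0$, Theorem 3 applies at every positive initial state.

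**Gene Expression.** For $\emptyset\to M$, $M\to M+P$, $M\to\emptyset$ and $P\to\emptyset$, the flow is affine and contracts in a suitable norm. Thus (P) holds even if only the protein is measured. Here $R_{12}\neq0$, so linear propensities do not remove the obstruction.

**Reversible Binding.** The network $A+B\rightleftharpoons C$, $\emptyset\rightleftharpoons A$, $\emptyset\rightleftharpoons B$ has a complex balanced equilibrium for all rate constants. Theorem 2 applies whichever species are measured.

## 7 CONCLUSION

At large volume, one Poisson parameter per species locates the posterior mean within a bounded number of molecules, over arbitrarily long compatible records. The larger error of the forward-first scheme is caused by the net flux into multimolecular complexes. Computing the backward message first removes this term.

The constants are not explicit and depend on the network, so the results give no guarantee at low copy numbers. We have not treated conservation laws or irregular sampling. For the backward-first scheme, we prove convergence of a Newton-type iteration from a compatible reference sequence, but not of plain damped sweeps.

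## References

Anderson, D. F., Cappelletti, D., Koyama, M., and Kurtz, T. G. (2018). Non-explosivity of stochastically modeled reaction networks that are complex balanced. *Bull. Math. Biol.* 80.

Anderson, D. F., Craciun, G., and Kurtz, T. G. (2010). Product-form stationary distributions for deficiency zero chemical reaction networks. *Bull. Math. Biol.* 72.

Anderson, D. F., Schnoerr, D., and Yuan, C. (2020). Time-dependent product-form Poisson distributions for reaction networks with higher order complexes. *J. Math. Biol.* 80.

Bronstein, L. and Koeppl, H. (2018). A variational approach to moment-closure approximations for the kinetics of biomolecular reaction networks. *J. Chem. Phys.* 148.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34.

Cseke, B., Schnoerr, D., Opper, M., and Sanguinetti, G. (2016). Expectation propagation for continuous time stochastic processes. *J. Phys. A* 49.

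Dehaene, G. and Barthelmé, S. (2015). Bounding errors of expectation-propagation. *NeurIPS*.

Dykman, M. I., Mori, E., Ross, J., and Hunt, P. M. (1994). Large fluctuations and optimal paths in chemical kinetics. *J. Chem. Phys.* 100.

Eich, Y., Alt, B., and Koeppl, H. (2025). Entropic matching for expectation propagation of Markov jump processes. *AISTATS*. arXiv:2309.15604.

Fang, Z., Gupta, A., and Khammash, M. (2022). Stochastic filtering for multiscale stochastic reaction networks based on hybrid approximations. *J. Comput. Phys.* 467.

Fearnhead, P., Giagos, V., and Sherlock, C. (2014). Inference for reaction networks using the linear noise approximation. *Biometrics* 70.

Golightly, A. and Wilkinson, D. J. (2011). Bayesian parameter inference for stochastic biochemical network models using particle Markov chain Monte Carlo. *Interface Focus* 1.

Helffer, B. and Sjöstrand, J. (1994). On the correlation for Kac-like models in the convex case. *J. Stat. Phys.* 74.

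Hijab, O. (1984). Asymptotic Bayesian estimation of a first order equation with small diffusion. *Ann. Probab.* 12.

Kubo, R., Matsuo, K., and Kitahara, K. (1973). Fluctuation and relaxation of macrovariables. *J. Stat. Phys.* 9.

Liu, L.-P., Sheldon, D., and Dietterich, T. G. (2014). Gaussian approximation of collective graphical models. *ICML*.

Minka, T. P. (2001). *A Family of Algorithms for Approximate Bayesian Inference*. PhD thesis, MIT.

Mortensen, R. E. (1968). Maximum-likelihood recursive nonlinear filtering. *J. Optim. Theory Appl.* 2.

Opper, M. and Sanguinetti, G. (2007). Variational inference for Markov jump processes. *NeurIPS*.

Paulin, D., Jasra, A., Crisan, D., and Beskos, A. (2019). Optimization based methods for partially observed chaotic systems. *Found. Comput. Math.* 19.

Picard, J. (1991). Efficiency of the extended Kalman filter for nonlinear systems with small noise. *SIAM J. Appl. Math.* 51.

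Ruelle, D. (1976). Probability estimates for continuous spin systems. *Comm. Math. Phys.* 50.

Ruttor, A. and Opper, M. (2009). Efficient statistical inference for stochastic reaction processes. *Phys. Rev. Lett.* 103.

Wildner, C. and Koeppl, H. (2019). Moment-based variational inference for Markov jump processes. *ICML*.

---

# Supplementary Materials

We write $h=1/\Omega$ and $\tilde X=X/\Omega$. Positive constants $c,C$ may change from line to line. In setting (F), we choose an auxiliary compact set $\mathcal K\subset(0,\infty)^n$ whose interior contains $\varphi_t(\mathcal K_0)$ for $0\le t\le1$.

## 1 SOME NOTES ON THE MESSAGE PASSING EQUATIONS

**Derivation of (4).** We have $\dot p_i=\partial_{p_i}\mathcal H/x_i-f_i(b)/b_i$. Since $a_j(x)=a_j(b)e^{\underline\nu_j\cdot p}$,
$$\partial_{p_i}\mathcal H+x_i\partial_{x_i}\mathcal H=\sum_ja_j(b)\big(\bar\nu_{ij}e^{\bar\nu_j\cdot p}-\underline\nu_{ij}e^{\underline\nu_j\cdot p}\big)=\sum_\kappa\Phi_\kappa(b)\kappa_ie^{\kappa\cdot p}.$$
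Divide by $x_i=b_ie^{p_i}$ and use $f(b)=\sum_\kappa\Phi_\kappa(b)\kappa$. Complexes with at most one molecule cancel, which gives (4).

**Moment Matching.** Let $\pi(l)\propto\lambda^le^{-(y-l)^2/2\sigma^2}/l!$ have mean $m$. The matched site is $\xi=\log(m/\lambda)$. We have
$$(l+1)\pi(l+1)=\lambda\,\pi(l)\,e^{(y-l-1/2)/\sigma^2}.$$
Sum over $l$, once as written and once with the exponential moved to the left. Jensen's inequality gives
$$m=\lambda\,\mathsf E_\pi e^{(y-X-1/2)/\sigma^2}\ge\lambda e^{(y-m-1/2)/\sigma^2},\qquad\lambda=\mathsf E_\pi\big[Xe^{(X-y-1/2)/\sigma^2}\big]\ge me^{(m-y-1/2)/\sigma^2}.$$
The map $\lambda\mapsto m$ is an increasing bijection of $(0,\infty)$. Hence $\xi$ is a continuous function $\xi_y(m)$, and
$$|y-m-\sigma^2\xi_y(m)|\le\tfrac12. \tag{7}$$

**Decay of Matrix Entries.** We use the conjugation argument of Combes and Thomas (1973).

**Lemma 5.** *Let $M$ have blocks of fixed size with $|M_{kl}|\le Ce^{-c|k-l|}$. If $\|M^{-1}\|_2\le C$, then $|(M^{-1})_{kl}|\le C'e^{-\gamma|k-l|}$. If $\|M\|_2\le1-c$, then $|(M^j)_{kl}|\le(1-c/2)^je^{-\gamma|k-l|}$. Here $C'$ and $\gamma>0$ do not depend on the number of blocks.*

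*Proof.* Fix $k$ and let $E=\operatorname{diag}(e^{\gamma|l-k|})_l$. Bounding row and column sums gives $\|E^{-1}ME-M\|_2=O(\gamma)$. For small $\gamma$, the conjugated matrix thus has inverse norm at most $2C$ in the first case, and norm at most $1-c/2$ in the second. Take the $(k,l)$ block of its inverse or of its $j$th power. ∎

## 2 DERIVATION FOR THE TRANSITION PROBABILITIES

Let $\tau$ be the exit time of $\tilde X$ from $\mathcal K$. Before $\tau$, the drift is $f+O(h)$. The martingale part has jumps $O(h)$ and predictable variation $O(h)$ per unit time. Bernstein's martingale inequality and Gronwall's lemma give, for $x\in\mathcal K$,
$$\mathsf P_x\Big(\sup_{t\le1\wedge\tau}|\tilde X(t)-\varphi_t(x)|\ge u\Big)\le Ce^{-c\Omega u^2}. \tag{8}$$
This holds for all $u\ge0$, because the supremum is bounded. In setting (F), the total count increases by bounded jumps at rate at most $C(\Omega+|X|_1)$. Therefore
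$$\mathsf E_x|\tilde X(t)|^2\le C(1+|x|^2),\qquad t\le1. \tag{9}$$

For $t_*\in[0,1]$, define
$$K_g(x,x')=\mathsf E_x\big[g(\tilde X(t_*));\,\tilde X(1)=x'\big].$$
In setting (P), we include the event $\{\tau>1\}$. Thus $K_1$ is the relevant transition kernel.

**Lemma 6.** *For some $r_0>0$, the following hold for $(x,x')$ within $r_0$ of the graph of $\varphi$ over $\mathcal K_0$.*

*(i) There is a unique solution $(\gamma_t,p_t)$ of Hamilton's equations with small momentum and endpoints $\gamma_0=x$, $\gamma_1=x'$. It is smooth in $(x,x')$, and $|p_t|\le C|x'-\varphi(x)|$.*

*(ii) There is a smooth function $I$ with $\nabla_xI=-p_0$ and $\nabla_{x'}I=p_1$. On the graph of $\varphi$ it vanishes and has Hessian form*
$$(e,e')\mapsto(e'-\varphi'(x)e)^\top Q(x)^{-1}(e'-\varphi'(x)e),\qquad Q(x)\succ0.$$

*(iii) There is a smooth function $A>0$ such that, for $g=1$ or a coordinate function, uniformly in $t_*$ and in lattice points $x,x'$,*
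$$K_g(x,x')=\Omega^{-n/2}A(x,x')e^{-\Omega I(x,x')}\big(g(\gamma_{t_*})+O(h)\big).$$

*Proof.* We construct a complex WKB expansion of the generating function and invert it. By compactness, it suffices to work near one orbit $\varphi_t(\bar x)$ with $\bar x\in\mathcal K_0$.

**The phase.** Consider
$$\partial_tS+\mathcal H(x,\nabla_xS)=0,\qquad S(1,x,\zeta)=\zeta\cdot x.$$
Its characteristics are the Hamiltonian trajectories ending at $(x_1,\zeta)$. They are holomorphic in $(x_1,\zeta)$, since $\mathcal H$ is entire. At $\zeta=0$ they follow the rate equation, so $x_1\mapsto x(t)$ is locally invertible.

Hence $S$ exists for small complex $\zeta$, on a complex neighborhood of a tube
$$\mathcal U=\{(t,x):0\le t\le1,\ |x-\varphi_t(\bar x)|\le r_1\}$$
lying in the interior of $\mathcal K$. It is holomorphic in $(x,\zeta)$, vanishes at $\zeta=0$, and satisfies $\nabla_\zeta S=x_1$. Linearizing the characteristics gives
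$$\nabla_\zeta^2S(t,x,0)=\int_t^1\Psi_uD(\varphi_{u-t}(x))\Psi_u^\top\,du\succeq c(1-t)\,\mathrm{Id}.$$
Here $\Psi_u$ is the derivative of the flow from time $u$ to time 1, and $D\succ0$ because the $\nu_j$ span $\mathbb R^n$.

For $x'$ near $\varphi(x)$, the equation $\nabla_\zeta S(0,x,p)=x'$ therefore has a unique small real solution $p$. This gives (i) and (ii), with
$$I=p\cdot x'-S(0,x,p),\qquad Q(x)=\nabla_\zeta^2S(0,x,0).$$

**Decay in imaginary directions.** The function $(S-\zeta\cdot x)/(1-t)$ is smooth up to $t=1$. Its Hessian in $\zeta$ is uniformly positive for small real $\zeta$. Hence, for some $\theta_0>0$ and $|p|,|\theta|\le\theta_0$,
$$\operatorname{Re}S(t,x,p+i\theta)\le S(t,x,p)-c(1-t)|\theta|^2 \tag{10}$$
on a real neighborhood of $\mathcal U$.

Now let $\theta\in[-\pi,\pi]^n$ with $|\theta|\ge\theta_0$. The characteristics still define $S$ on a short interval $[t_0,1]$, where $x_1\mapsto x(t)$ is close to the identity. On this interval,
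$$\operatorname{Re}S(t,x,p+i\theta)-S(t,x,p)=-(1-t)\sum_ja_j(x)e^{\nu_j\cdot p}(1-\cos\nu_j\cdot\theta)+O((1-t)^2).$$
The sum is bounded away from zero because the $\nu_j$ generate $\mathbb Z^n$. For a fixed $t_0$ close enough to 1, (10) thus holds on $[t_0,1]$ for these $\theta$ as well.

**The amplitudes.** The generator of $\tilde X$ is
$$\mathcal Lu=\Omega\sum_ja_j^h(x)\big[u(x+h\nu_j)-u(x)\big],$$
where $a_j^h$ is polynomial in $(x,h)$ and $a_j^0=a_j$. For holomorphic $B$, expand $e^{-\Omega S}(\partial_t+\mathcal L)(e^{\Omega S}B)$ in powers of $h$. The term of order $h^{-1}$ vanishes by the equation for $S$. The term of order one is
$$\partial_tB+\nabla_p\mathcal H(x,\nabla_xS)\cdot\nabla_xB+\beta B,$$
where $\beta$ is holomorphic, and real for real arguments. The higher terms are differential operators with holomorphic coefficients.

Integrating successively along characteristics gives $B_0,\dots,B_n$, with terminal values $1,0,\dots,0$, such that
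$$u=e^{\Omega S}\sum_{l=0}^nh^lB_l\qquad\text{satisfies}\qquad|(\partial_t+\mathcal L)u|\le Ch^{n+1}e^{\Omega\operatorname{Re}S}\quad\text{on }\mathcal U.$$
To include $g$, we multiply all amplitudes by $g$ when passing backwards through $t_*$. For real $p$, the value $B_0(0,x,p)$ is then $g(\gamma_{t_*})$ times a smooth positive function.

**The generating function.** We first treat the process killed outside $\mathcal K$. Taking $B=1$ above gives $|(\partial_t+\mathcal L)e^{\Omega S}|\le Ce^{\Omega S}$ for real $p$. By Gronwall's lemma, the process stopped on leaving $\mathcal U$ satisfies
$$\mathsf E_xe^{\Omega S(t,\tilde X(t),p)}\le Ce^{\Omega S(0,x,p)}. \tag{11}$$

Apply Dynkin's formula to $u(t,\tilde X(t))$, multiplied by $g(\tilde X(t_*))$ after time $t_*$ and stopped on leaving $\mathcal U$. By (10) and (11), the drift contributes $O(h^{n+1})e^{\Omega S(0,x,p)}$.

By (8), paths that leave $\mathcal U$ contribute at most $Ce^{-c\Omega r_1^2+C|p|\Omega}$. We have $|S(0,x,p)|\le C|p|$ and $|p|\le Cr_0$. For $r_0$ small compared with $r_1^2$, these paths are therefore exponentially negligible. With $\zeta=p+i\theta$ and $|\theta|\le\theta_0$, we obtain
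$$\sum_{x'}K_g(x,x')e^{\Omega\zeta\cdot x'}=u(0,x,\zeta)+O(h^{n+1})e^{\Omega S(0,x,p)}.$$
For the remaining $\theta$, apply the same formula on $[t_0,1]$. At time $t_0$, (10) gains a factor $e^{-c\Omega}$. The whole sum is then $O(h^{n+1})e^{\Omega S(0,x,p)}$.

**Inversion.** Choose $p$ with $\nabla_\zeta S(0,x,p)=x'$. Fourier inversion gives
$$e^{\Omega I}K_g=(2\pi)^{-n}\int_{|\theta|\le\theta_0}e^{\Omega[S(0,x,p+i\theta)-S(0,x,p)-i\theta\cdot x']}\sum_lh^lB_l\,d\theta+O(h^{n+1}).$$
The bracket equals $-\frac12\theta^\top\nabla_\zeta^2S\,\theta+O(|\theta|^3)$ and has real part at most $-c|\theta|^2$. Rescale $\theta$ by $\sqrt h$ and expand. The terms of relative order $\sqrt h$ are odd and integrate to zero. This proves (iii) for the killed kernel.

In setting (F), removing the killing changes $K_g$ by at most $Ce^{-c\Omega}$, by (8), (9) and Cauchy–Schwarz. This $c$ does not shrink with $r_0$, whereas $I\le Cr_0^2$. The change is therefore absorbed in the error term. ∎

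For the initial law, put $I_0(x)=\sum_i\big(x_i\log(x_i/x_{{\rm in},i})-x_i+x_{{\rm in},i}\big)$. Near $x_{\rm in}$, Stirling's formula gives the analogue of (iii) with $I_0$ in place of $I$. Everywhere, Chernoff's bound gives $\mathsf P(\tilde X(0)=x)\le e^{-\Omega I_0(x)}$.

## 3 DERIVATION FOR THE BACKWARD-FIRST SCHEME

This section proves Theorem 1. To obtain (c) at the same time, we multiply the posterior by $e^{\alpha\cdot X(\ell)}$ with $|\alpha|\le\delta$ and renormalize. Through Section 3.3, $\mathsf E$ denotes this tilted posterior. We choose $r$ small, then $\delta$ small, and finally $\Omega_0$ large.

### 3.1 Existence and Stability

On the tube $\max_k|x_k-\bar x_k|\le r$, define
$$\mathcal J(x)=I_0(x_0)+\sum_{k=1}^NI(x_{k-1},x_k)+\frac1{2s}\sum_{k=1}^N|Hx_k-z_k|^2-\alpha\cdot x_\ell .$$
Let $\Pi$ project onto the measured coordinates at times $1,\dots,N$. To treat all noise levels together, put
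$$W=(\mathrm{Id}+\Pi/s)^{-1},\qquad F=W\nabla\mathcal J.$$
The block $F_k$ depends only on $x_{k-1},x_k,x_{k+1}$. Its first and second derivatives are bounded uniformly in $s$, and $\|F(\bar x)\|_\infty\le C\delta$.

Let $G$ be the block tridiagonal matrix formed by summing the Hessian of $I_0$ at $\bar x_0$ and the Hessians of $I$ at $(\bar x_{k-1},\varphi(\bar x_{k-1}))$. Differentiating (2) at $\bar x$ and using Lemma 6(ii) gives
$$G+\Pi/s\succeq G+\Pi/s_0\succeq c\,\mathrm{Id}.$$
In setting (F) this bound is immediate.

Set $M=W(G+\Pi/s)$, a banded matrix with bounded entries. If $Me=v$, then
$$(G+\Pi/s)(e-\Pi v)=v-G\Pi v.$$
Thus $\|M^{-1}\|_2\le C$, and Lemma 5 gives $\|M^{-1}\|_\infty\le C$.

On the tube, $\|F'-M\|_\infty\le C(r+\delta)$. Hence $x\mapsto x-M^{-1}F(x)$ is a contraction of the tube into itself. Its fixed point $\hat x$ satisfies
$$\|\hat x-\bar x\|_\infty\le C\delta,\qquad\|F'(\hat x)^{-1}\|_\infty\le C,\qquad\|x-\hat x\|_\infty\le C\|F(x)\|_\infty \tag{12}$$
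for every $x$ in the tube.

Join consecutive points by the trajectories of Lemma 6. Then
$$\nabla_0\mathcal J=\log(x_0/x_{\rm in})-p(0),\qquad\nabla_k\mathcal J=p(k^-)-p(k)+H^\top(Hx_k-z_k)/s-\alpha1_{k=\ell},$$
with $p(N)=0$. For $\alpha=0$, the zero $\hat x$ is therefore the unique nearby solution with $\operatorname{res}=0$. Any nearby solution has $\|F\|_\infty\le Ch\operatorname{res}$. By (12) and Lemma 6(i),
$$\sup_t|x(t)-\hat x(t)|\le Ch\operatorname{res}. \tag{13}$$

For exact moment matching, let $y'$ range over the box $\|y'-y\|_\infty\le\frac12$. These data are $2\delta$-compatible, so the construction applies to them. Let $m(y')$ collect the measured means $\Omega H\hat x_k$ of their zero-residual solution.

By (7), the continuous map $y'\mapsto m(y')+\sigma^2\xi_y(m(y'))$ sends the box into itself. At a Brouwer fixed point, the sites $(y'-m)/\sigma^2$ equal $\xi_y(m)$. This is the EP condition for $y$, which proves (a).

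### 3.2 Concentration Uniformly in the Horizon

From now on, $x_k=\tilde X(k)$ is random. Put
$$e_k=x_k-\hat x_k,\qquad v_k=\sqrt\Omega\,e_k,\qquad q(v)=\min\{|v|^2,\sqrt\Omega\,|v|\}.$$

**Lemma 7.** *There is a constant $u_0$ such that, for $u\ge u_0$ and $t\in[0,N]$ with $|t-k|\le1$,*
$$\mathsf E\big[1+|\tilde X(t)|;\;q(v_k)>u\big]\le Ce^{-cu}.$$

*Proof.* **Recentering.** For $k\ge1$, let $T_k$ be the first-order Taylor polynomial of $I$ at $(\hat x_{k-1},\hat x_k)$. Let $T_0$ be that of $I_0$ at $\hat x_0$. Define
$$w_0=\Omega^{n/2}\,\mathsf P(\tilde X(0)=x_0)\,e^{\Omega T_0},\qquad w_k=\Omega^{n/2}K_1(x_{k-1},x_k)\,e^{\Omega T_k-|Hv_k|^2/4s_0},$$
where $\mathsf P$ is the prior. Since $\nabla\mathcal J(\hat x)=0$, all linear terms cancel, and the posterior is proportional to $\prod_kw_k\,\mu_k(v_k)$. Here $\mu_0$ is constant on the lattice and
$$\mu_k(v)\propto\exp\Big(-\Big(\frac1{2s}-\frac1{4s_0}\Big)|Hv|^2\Big),\qquad k\ge1.$$

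Normalize so that $\mu_k([-1,1]^n)=1$. Each $\mu_k$ is a product of weights that are nonincreasing in the absolute value of each coordinate. Every unit cube thus has mass at most $C$, however small $s$ is. As $q(v)\ge|v|-1$,
$$\sum_ve^{-\kappa q(v)}\mu_k(v)\le C(\kappa)\qquad\text{for every }\kappa>0. \tag{14}$$

**One-step bounds.** Let $w_k^+\ge w_k$ be defined with $K_{1+|\cdot|}$ in place of $K_1$, for any intermediate time. In setting (P), put $d_k=e_k-\varphi(x_{k-1})+\varphi(\hat x_{k-1})$. In setting (F), put $d_k=0$. We claim that for any $\eta>0$, once $\delta$ is small and $\Omega$ is large,
$$w_k^+\le C\exp\Big(-c\big(\Omega|d_k|^2+|Hv_k|^2\big)+\eta\big(q(v_{k-1})+q(v_k)\big)\Big), \tag{15}$$
with $c$ independent of $\eta$.

First let $|e_{k-1}|+|e_k|\le r_2$. Lemma 6(ii) and Taylor's theorem give
$$I-T_k\ge c|d_k|^2-C(r_2+\delta)\big(|e_{k-1}|^2+|e_k|^2\big).$$
For small $r_2$, Lemma 6(iii) yields (15).

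Otherwise, $q(v_{k-1})+q(v_k)\ge c(r_2)\,\Omega\,(1+|e_{k-1}|+|e_k|)$, while $|T_k|\le C\delta(1+|e_{k-1}|+|e_k|)$. In setting (P), (8) bounds the weighted kernel by $Ce^{-c\Omega|d_k|^2+C\delta^2\Omega}$. In setting (F), (9) bounds it by $C(1+|x_{k-1}|)$. The $\eta$ term absorbs all these losses and the factor $\Omega^{n/2}$. This proves (15).

The same two cases give $w_0\le Ce^{-cq(v_0)}$, since $I_0-T_0\ge c\min\{|e_0|^2,|e_0|\}$. In the first region, Lemma 6(iii) also gives
$$w_k\ge c\exp\big(-C(|v_{k-1}|^2+|v_k|^2)\big), \tag{16}$$
and Stirling's formula gives the corresponding bound for $w_0$.

**Excursions.** Suppose that $q(v_k)>u\ge u_0$. Let $a<k<b$ be the nearest indices at which $q(v)\le u_0$. Take $a=-1$ or $b=N+1$ if there is no such index.

Multiply the one-step bounds over $a<l\le\min(b,N)$. In setting (P), apply (2) to this segment and use that $q(v)$ is comparable to $|v|^2$. If $a=-1$, the bound on $w_0$ supplies the initial term of (2). In setting (F), use $Hv_l=v_l$. For a fixed small $\eta$, the product is at most
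$$C^{b-a}e^{Cu_0}\exp\Big(-2c_1\sum_{a<l<b}q(v_l)\Big),$$
with $C$ and $c_1>0$ independent of $u_0$. Since $t\in[a,b]$, this bound includes the factor $1+|\tilde X(t)|$.

Fix $a,b$ and condition on the states at integer times outside $(a,b)$. By (14), the total weight of such excursions is at most
$$C^{b-a}e^{Cu_0}\,e^{-c_1u}\,e^{-c_1u_0(b-a-2)}.$$
The conditional normalizing constant is at least $C^{-(b-a)}e^{-Cu_0}$. To see this, restrict every interior $v_l$ to $[-1,1]^n$ and use (16), which applies when $\Omega$ is large compared with $u_0$.

At most $L$ pairs $(a,b)$ have $b-a=L$. The expectation in the lemma is therefore at most
$$e^{Cu_0}e^{-c_1u}\sum_{L\ge2}L\,C^Le^{-c_1u_0(L-2)}.$$
The series converges for a sufficiently large fixed $u_0$. ∎

In particular, uniformly in $k$ and $N$,
$$\mathsf E|e_k|^2\le Ch,\qquad\mathsf E\big[1+|\tilde X(t)|;\,|e_k|>r/2\big]\le Ce^{-c\Omega}\quad\text{for }|t-k|\le1. \tag{17}$$

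### 3.3 The Posterior Mean

Let $\pi$ be the posterior mass function of $(x_0,\dots,x_N)$. Fix a time $k$ and a species $i$, with coordinate vector $\mathbf e$. Let $\chi$ be the indicator that $|e_l|\le r/2$ for all $|l-k|\le1$. Put $\iota=1$ if this coordinate is measured, and $\iota=0$ otherwise.

When $\chi=1$, Lemma 6(iii) and its analogue for the initial law give
$$\log\frac{\pi(x\pm h\mathbf e)}{\pi(x)}=\mp\partial_{k,i}\mathcal J(x)-\frac{\iota}{2\sigma^2}+O(h).$$
Only the factors adjacent to time $k$ enter this ratio. Moreover,
$$\mathsf E\Big[\chi\,\frac{\pi(x\pm h\mathbf e)}{\pi(x)}\Big]\le\sum_x\pi(x\pm h\mathbf e)\le1.$$
Since $\log w\le w-1$, the expectation of $\chi$ times either logarithm is at most $1-\mathsf E\chi\le Ce^{-c\Omega}$. Using both signs,
$$\big|\mathsf E[\chi\,\partial_{k,i}\mathcal J]\big|\le Ch+\frac{\iota}{2\sigma^2}.$$
On measured coordinates, $W$ equals $s/(1+s)\le\sigma^2h$. Thus, for every coordinate and every noise level,
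$$|\mathsf E[\chi F_{k,i}]|\le Ch.$$

When $\chi=1$, Taylor's theorem gives
$$F_k(x)=(F'(\hat x)e)_k+O\Big(\sum_{|l-k|\le1}|e_l|^2\Big).$$
By (17) and Cauchy–Schwarz, $\|F'(\hat x)\,\mathsf Ee\|_\infty\le Ch$. Then (12) yields
$$\max_k|\mathsf Ee_k|\le Ch. \tag{18}$$

Now let $t\in[k,k+1]$. Given its endpoints, the path on this interval is independent of the data. When $|e_k|,|e_{k+1}|\le r/2$, Lemma 6(iii) gives
$$\mathsf E[\tilde X(t)\mid x_k,x_{k+1}]=\gamma_{t-k}(x_k,x_{k+1})+O(h).$$
Expand $\gamma$ at $(\hat x_k,\hat x_{k+1})$. The linear term has expectation $O(h)$ by (18). The quadratic term and the complementary event contribute $O(h)$ by (17). Hence $|\mathsf E\tilde X(t)-\hat x(t)|\le Ch$. Together with (13), this proves (b).

### 3.4 Posterior Fluctuations

Write $\hat x(\alpha)$ for the zero of $F$ with tilt $\alpha$. By (12) and the bounded second derivatives of $F$,
$$\hat x_\ell(\alpha)=\hat x_\ell(0)+V_\ell\alpha+O(|\alpha|^2).$$
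For the tilted posterior, (18) states that
$$\nabla_\alpha\log\mathsf E_y\,e^{\alpha\cdot X(\ell)}=\Omega\hat x_\ell(\alpha)+O(1).$$
Integrating along the segment from $0$ to $\alpha$ proves (c). ∎

## 4 DERIVATION FOR THE FORWARD-FIRST SCHEME

### 4.1 Proof of Theorem 2

Evaluate $J$ and $D$ at $x_*$, and put $X_*=\operatorname{diag}x_*$. By (1),
$$JX_*+X_*J^\top=-D\prec0. \tag{19}$$
Thus $e^{Jt}$ contracts the norm $|X_*^{-1/2}\cdot|$. The nonlinear flow contracts on a small ball $\mathcal K$ in that norm, so (P) holds. We use Theorem 1 with $\mathcal K_0=\{x_*\}$.

**The linearized problem.** For $u=x-x_*$, consider
$$\dot u=Ju+Dp+g_1,\qquad\dot p=-J^\top p+g_2,\qquad u(0)=X_*p(0)+g_3,\qquad Hu(k)+s\xi_k=g_{4,k}, \tag{20}$$
with the jumps and terminal value of $p$ from (3).

If $g_1,g_2,g_3$ vanish, then (19) shows that $u-X_*p$ evolves by the matrix $J$ between jumps. Consequently,
$$u(t)=\sum_k\Gamma(t-k)H^\top\xi_k,\qquad\Gamma(t)=e^{Jt}X_*,\quad\Gamma(-t)=\Gamma(t)^\top\quad(t\ge0).$$
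At integer times, $\Gamma$ is the covariance of a stable autoregression with nondegenerate innovations. Its spectral density is bounded above and below. The symmetric matrix $\boldsymbol\Gamma=(H\Gamma(k-l)H^\top)_{k,l}$ therefore satisfies $c\,\mathrm{Id}\preceq\boldsymbol\Gamma\preceq C\,\mathrm{Id}$. Its blocks decay exponentially, and by Lemma 5 so do those of $(\boldsymbol\Gamma+s\,\mathrm{Id})^{-1}$.

The terms $g_1,g_2,g_3$ also enter through exponentially decaying kernels. Hence (20) has a unique solution, and for some $\gamma_0>0$,
$$\|(u,p,\xi)\|_\gamma\le C\|g\|_\gamma\qquad(0\le\gamma\le2\gamma_0). \tag{21}$$
Here $\|\cdot\|_\gamma$ is the supremum norm with weight $e^{-\gamma|\cdot-t|}$, for any fixed $t$.

**Convergence.** The forward pass linearizes to $J$. The backward pass linearizes to $J+DX_*^{-1}=-X_*J^\top X_*^{-1}$, which is stable in reverse time. Apply the implicit function theorem to their variation-of-constants equations. The map $\xi\mapsto x(\cdot)$ is then defined on a supremum-norm ball and has two bounded derivatives there, uniformly in $N$.

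The extra term in (4) is $O(|b-x_*||p|)$, so the derivative of this map at zero is given by $\Gamma$. At $\xi=0$ and $\rho=0$, the iteration (6) has derivative
$$T=\mathrm{Id}-\epsilon\Lambda^{-1}(\boldsymbol\Gamma+s\,\mathrm{Id}),$$
where $\Lambda$ is diagonal with entries $Hx_*+s$ at each time.

For small $\epsilon$, the symmetric matrix $\Lambda^{1/2}T\Lambda^{-1/2}$ has norm at most $1-c\epsilon$. Lemma 5 gives $\|T^j\|_\infty\le C\varrho^j$ for some $\varrho<1$. Hence $T$ contracts the norm $\sup_j\varrho^{-j}\|T^j\xi\|_\infty$, which is equivalent to $\|\xi\|_\infty$ uniformly in $N$. For small $\delta$, (6) is thus a contraction of a small ball in this norm. Its fixed point satisfies $\|(u,p,\xi)\|_\infty\le C\delta$.

**Accuracy.** The forward-first fixed point satisfies $Hu(k)+s(e^{\xi_k}-1)=h\rho_k$. The zero-residual backward-first solution satisfies $Hu(k)+s\xi_k=h\rho_k$. Both therefore solve (20) with, pointwise,
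$$g_1,g_2,g_3=O(|u|^2+|p|^2),\qquad g_{4,k}=h\rho_k+O(|\xi_k|^2).$$
Both have size $O(\delta)$, so the quadratic terms can be absorbed in (21). This gives $\|(u,p,\xi)\|_{\gamma_0}\le Ch\|\rho\|_{\gamma_0}$ for each.

Their difference solves (20) with only the quadratic terms as forcing. By (21) with weight $2\gamma_0$, it is at most $Ch^2\|\rho\|_{\gamma_0}^2$ at time $t$. Multiplying by $\Omega$ and applying Theorem 1(b) proves (a).

**Data from the model.** The process is stationary with product Poisson marginals. Let $\mathcal B$ be the event that $\tilde X$ leaves $\mathcal K$ by time $N$. Poisson and Gaussian tail bounds, together with (8), give
$$\mathsf P(\mathcal B)+\mathsf P(\mathcal G^c)\le CNe^{-c\Omega}.$$
The restricted and unrestricted posterior means differ by at most $\mathsf E[(|X(t)|+C\Omega)1_{\mathcal B}\mid Y]$. The second moment of this quantity is at most $C\Omega^2\,\mathsf P(\mathcal B)^{1/2}$. Finally,
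$$\mathsf E\max_ke^{-2c|k-t|}|\rho_k|^4\le\sum_ke^{-2c|k-t|}\,\mathsf E|\rho_k|^4\le C\Omega^2.$$
Squaring the bound in (a) proves (b), after decreasing $c$. ∎

### 4.2 Proof of Theorem 3

Put $\omega=z_1-\varphi(x_{\rm in})$. With one observation, the forward-first cavity mean is $\varphi(x_{\rm in})$, whatever the site. The unique fixed point of (6) is therefore
$$\xi_1=\log\frac{z_1+s}{\varphi(x_{\rm in})+s}.$$
This solution and the zero-residual backward-first solution are smooth in $(\omega,s)$ for small $\omega$ and $s\in[0,s_0]$. For the latter, note that $F$ extends smoothly to $s=0$. At $\omega=0$, both equal $(\varphi_t(x_{\rm in}),0)$.

Let $x_\omega,p_\omega$ be their derivatives at $\omega=0$. Both satisfy $\dot x_\omega=Jx_\omega+Dp_\omega$. The backward-first solution has $\dot p_\omega=-J^\top p_\omega$. The forward-first equation has the additional term $(\operatorname{diag}x)^{-1}R(x)p_\omega$.

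Suppose that the two matrices $x_\omega(t)$ agree on $[0,1]$. Since $D$ is invertible, the matrices $p_\omega(t)$ agree too, and so $R(x_{\rm in})p_\omega(0)=0$. But $p_\omega(1^-)=\operatorname{diag}(\varphi(x_{\rm in})+s)^{-1}$ is invertible, and a linear flow preserves invertibility. This forces $R(x_{\rm in})=0$, a contradiction.

By compactness in $s$, the maximum over $t$ of the norm of the difference of the two matrices $x_\omega(t)$ is bounded away from zero. Choose $t$ and a unit vector $e$ attaining it, and set $\omega=h\rho e$. The two means then differ by at least $c\rho-C\rho^2/\Omega$ molecules. Theorem 1(b) completes the proof. ∎

### 4.3 Proof of Corollary 4

If $x_{\rm in}$ is complex balanced, Theorem 2(a) gives the uniform bound.

For the converse, suppose first that $R(x_{\rm in})=0$. The matrices $\kappa\kappa^\top-\operatorname{diag}\kappa$ vanish for $|\kappa|_1\le1$ and are linearly independent for $|\kappa|_1=2$. Hence $\Phi_\kappa(x_{\rm in})=0$ for every two-molecule complex. The equilibrium equation $\sum_\kappa\Phi_\kappa\kappa=0$ gives the same for one-molecule complexes, and $\sum_\kappa\Phi_\kappa=0$ gives it for the empty complex.

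Thus an equilibrium that is not complex balanced has $R(x_{\rm in})\ne0$. Theorem 3 with $\rho=\sqrt\Omega$ then gives an error of at least $c\sqrt\Omega$ for large $\Omega$. ∎
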